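# Digital Safety Control of Rationally Stable Nonlinear Systems Can Require Exponentially Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth stabilizing feedback, sampled fast enough, keeps the state of a nonlinear system in a ball of radius $\delta$ around the equilibrium. We study how the required sampling rate grows as $\delta\to0$, assuming that the continuous time loop has linearly bounded overshoot and decays like $t^{-1/p}$, $p\ge2$. First, for initial states in a proportionally smaller ball, we show that a rate $\exp(C\delta^{1-p})$ suffices. A power of $1/\delta$ suffices if the loop is analytic and has at most two eigenvalues on the imaginary axis. Then, for every even $p$, we construct a polynomial plant for which the exponential rate is necessary. A linear feedback gives it the assumed decay, yet from an open cone of initial states every safe piecewise constant input needs on average $\exp(c\delta^{1-p})$ updates per unit time. For even $p\ge4$, a second plant, whose loop has three eigenvalues on the axis, needs $\exp(c\delta^{2-p})$ updates per unit time.

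## I. Introduction

When a control loop is closed over a wireless network, each measurement and each actuator update uses energy that must be stored or harvested locally. The number of updates per unit time is then a cost of the design, and one needs to know how it depends on the accuracy demanded of the loop.

Self triggered control, proposed in [2], reduces this cost by computing each sampling instant from the preceding measurement. In [3], stabilizing event triggered rules are derived from an input-to-state stability property. In [4], the inter-execution times of homogeneous loops are shown to scale as a power of the norm of the state. Conditions for stabilization with a positive minimum sampling time are given in [5] and [6]. The latter uses a Lyapunov function with a known decay rate, together with a condition on the angle between its gradient and the vector field. Without such conditions, fast sampling still gives practical stability [7], [8].

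Di Benedetto, Di Gennaro and D'Innocenzo [1] treat smooth loops that are only asymptotically stable. For each ball $\mathcal B_\delta$ they give a minimum sampling time, a delay bound and a perturbation bound for safety with respect to $\mathcal B_\delta$. All three are expressed through the comparison functions of a Lyapunov function, so their behavior for small $\delta$ is left undetermined. This suggests a question: *if the continuous time loop converges at a known algebraic rate, how many samples per unit time does safety in $\mathcal B_\delta$ cost?* Comparison functions of power type would give a polynomial in $1/\delta$. We show that the cost can be exponential, whatever digital controller is used.

Our results go in two directions. First, for loops with linearly bounded overshoot and decay $t^{-1/p}$, a sampling time $\exp(-C\delta^{1-p})$ is sufficient. This follows from a standard comparison of trajectories, of the kind used in [8]. If the loop is also analytic and has at most two eigenvalues on the imaginary axis, a power of $\delta$ is sufficient. The proof of this uses Dumortier's desingularization theorem [9].

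Second, for even $p$, the exponent $1-p$ is attained by a polynomial plant with a single, affinely entering input. The lower bound holds for all piecewise constant inputs, so it cannot be avoided by self triggering, event triggering, memory or a redesign of the feedback. A variant shows that three eigenvalues on the axis are enough for an exponential cost. To our knowledge, no superpolynomial lower bound of this kind was known for polynomial plants with algebraic decay.

The construction uses a known effect: a small imperfection destroys the delay in a slow passage through a bifurcation [10]. Two of its equations are modeled on the rate equations of a laser. Stable polynomial systems without well behaved Lyapunov functions are also known. The one in [11] has no analytic Lyapunov function. The paper [12], on converse theorems for planar singularities and for two oscillatory modes, contains one whose excursions from $\mathcal B_\delta$ are of order $(\log 1/\delta)^{-1/2}$. Our assumption on the overshoot excludes that behavior.

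Section II states the problems. Sections III and IV contain the sufficient and the necessary sampling rates, respectively. Section V discusses a cubic example.

## II. Problem Formulation

Consider the system
$$\dot x=f_0(x,u)+d(t),\qquad x\in\mathbb R^n,\tag{1}$$
where the measurable signal $d$ collects the effects of uncertain parameters and disturbances. The map $f_0$ and a given feedback $\kappa$ are $C^\infty$ near the origin and vanish there. The nominal continuous time loop is
$$\dot x=F(x)\doteq f_0(x,\kappa(x)).\tag{2}$$
Let $A=DF(0)$. Its eigenvalues on the imaginary axis are called *critical*, and $m$ is their number, counted with multiplicity. We write $\mathcal B_\delta=\{\|x\|<\delta\}$. The letters $c,C$ denote positive constants, independent of $\delta$ and of the solution, which may change from line to line.

**Assumption 1.** There are an integer $p\ge2$ and $M\ge1$ such that the solutions of (2) with sufficiently small $x(0)\ne0$ satisfy
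$$\|x(t)\|\le M\big(\|x(0)\|^{-p}+t\big)^{-1/p},\qquad t\ge0.\tag{3}$$

This is rational stability [13], [14], with overshoot bounded by $M\|x(0)\|$. We also fix an integer $q$, with $1\le q<p$, such that
$$F(x)=Ax+O(\|x\|^{q+1}).\tag{4}$$
The choice $q=1$ is always possible, and $q=2$ means that $F$ has no quadratic terms.

As in [1], sampling instants $0=t_0<t_1<\cdots$, with $t_k\to\infty$, and delays $\Delta_k\in[0,t_{k+1}-t_k)$ produce the input
$$u(t)=\begin{cases}0,&t\in[0,\Delta_0),\\ \kappa(x(t_k)),&t\in[t_k+\Delta_k,\,t_{k+1}+\Delta_{k+1}).\end{cases}\tag{5}$$
A solution is *safe* if it stays in $\mathcal B_\delta$ for all $t\ge0$. Since $\mathcal B_\delta$ need not be invariant even for (2), we take initial states in a smaller ball.

**Definition 1.** A function $\varepsilon(\delta)>0$ is a *safety margin* if there is $c_0>0$ with the following property. For all small $\delta$, every solution of (1), (5) starting in $\mathcal B_{c_0\delta}$ is safe, provided that $t_{k+1}-t_k\le\varepsilon(\delta)$ for all $k$ and $\|d(t)\|\le\varepsilon(\delta)$ for all $t$.

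A safety margin thus serves at once as the minimum sampling time, the delay bound and the perturbation bound in the safety problem of [1].

**Definition 2.** An input is *digital* if it is piecewise constant, with a finite number $\mathcal N(t)$ of jumps in each interval $[0,t]$. Its *update rate* is $\mathcal R(u)=\liminf_{t\to\infty}\mathcal N(t)/t$.

Definition 2 places no restriction on the values of the input or on how it is computed.

**Problem 1** *(Sufficient sampling).* Under Assumption 1, determine a safety margin.

**Problem 2** *(Necessary sampling).* Determine how large the update rate of all safe digital inputs can be forced to be, for plants that admit a feedback satisfying Assumption 1.

## III. Sampling Rates Sufficient for Safety Control

We begin with two reductions. Differentiating the flow of (2) at the origin and using (3) gives $\|e^{At}\|\le M$ for $t\ge0$. Hence the critical eigenvalues are semisimple and the others have negative real part. After a linear change of coordinates, which affects only the constants, $A=\operatorname{diag}(A_c,A_s)$ with $A_c$ skew symmetric and $A_s+A_s^T<0$. By (4),
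$$\langle F(x)-F(\bar x),\,x-\bar x\rangle\le C\delta^q\|x-\bar x\|^2,\qquad x,\bar x\in\mathcal B_\delta.\tag{6}$$

Next, call *$\nu$-solution* an absolutely continuous curve with $\|\dot x-F(x)\|\le\nu$ almost everywhere. Consider a solution as in Definition 1, with $\varepsilon\le\delta^2$, up to its first exit from $\mathcal B_\delta$. Its speed is bounded, so it moves by $O(\delta^2)$ before time $\Delta_0$. Afterwards the sample in use is less than $2\varepsilon$ old, so the curve is a $C\varepsilon$-solution. It is therefore enough to find $c>0$ and $\nu(\delta)\le\delta^2$ such that
$$\text{every $\nu$-solution starting in }\mathcal B_{c\delta}\text{ stays in }\mathcal B_\delta.\tag{7}$$
A constant multiple of $\nu$ is then a safety margin.

### A. General Systems

**Theorem 1.** Under Assumption 1 and (4), $\exp(-C\delta^{q-p})$ is a safety margin for some $C>0$.

*Proof:* Let $c=1/(2M)$ and $T=(2M/(c\delta))^p$. By (3), a solution of (2) starting in $\mathcal B_{c\delta}$ stays in $\mathcal B_{\delta/2}$ and has norm at most $c\delta/2$ at time $T$. By (6) and Gronwall's inequality, a $\nu$-solution with the same initial state differs from it on $[0,T]$ by at most $\nu T\exp(C\delta^qT)$, as long as it remains in $\mathcal B_\delta$.

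For $\nu=\exp(-C'\delta^{q-p})$, with $C'$ large, this is less than $c\delta/2$. The $\nu$-solution then stays in $\mathcal B_\delta$ on $[0,T]$ and is back in $\mathcal B_{c\delta}$ at time $T$. Repeating the argument gives (7). ∎

### B. Systems with at Most Two Critical Eigenvalues

The next theorem replaces the exponential by a power. It assumes neither homogeneity nor any bound on a Lyapunov function.

**Theorem 2.** Suppose that Assumption 1 holds, $F$ is real analytic and $m\le2$. Then $\delta^L$ is a safety margin for some integer $L$ depending on the loop.

*Proof:* Appending decoupled equations $\dot\xi=-\xi^3$ preserves the hypotheses, so we may prove (7) with $m=2$. Write $x=(z,y)$, where $z\in\mathbb R^2$ is the critical component.

*Step 1: Reduction to the plane.* For every $N\ge1$ there is a local center manifold $y=h_N(z)$ of class $C^{N+1}$, and the Taylor polynomials of these manifolds are truncations of one formal series [15]. Let $\dot z=G_N(z)$ be the dynamics on the manifold. By Borel's lemma there is a $C^\infty$ field $G$ with $G_N-G=O(\|z\|^{N+1})$ for every $N$.

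The origin is an isolated zero of the analytic map $F$, so the Łojasiewicz inequality [16] gives $\|F(x)\|\ge c\|x\|^\ell$ for some $\ell$. On the manifold $F=(G_N,Dh_N\,G_N)$. Taking $N\ge\ell$, we obtain
$$\|G(z)\|\ge c\|z\|^\ell\quad\text{near the origin.}\tag{8}$$

Call *$N$-path* an absolutely continuous curve $z(t)\neq0$ with $\|\dot z-G(z)\|\le\|z\|^N$. The small nonzero solutions of $\dot z=G_N(z)$ are $N$-paths, which we call *nominal*. They satisfy (3) with $2M$ in place of $M$. Steps 2–4 prove the following statement.

*Claim.* There are $N$ and $C_*\ge1$ such that every $N$-path starting close enough to the origin satisfies $\|z(t)\|\le C_*\|z(0)\|$.

*Step 2: Desingularization.* Dumortier's theorem [9], [17, Ch. 3] applies to every $C^\infty$ planar field satisfying (8). After finitely many polar blow-ups, it provides:

- a surface with corners $S$, whose boundary $E$ is a closed curve made of finitely many smooth arcs;
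- a smooth map $\pi$ that collapses $E$ to the origin and maps $S\setminus E$ diffeomorphically onto a punctured neighborhood of it;
- a smooth field $X$ on $S$, tangent to the arcs, such that $\pi^*G=\omega X$ with $\omega>0$ off $E$.

The zero set of $X$ in $E$ has finitely many components. Each is a normally hyperbolic arc (possibly all of $E$), a hyperbolic point, or a semi-hyperbolic point at which the field on the center manifold is not flat.

Use local coordinates $(a,b)$ in which $S=\{b\ge0\}$, or $S=\{a,b\ge0\}$ at a corner. Since $\pi$ is a composition of polar blow-ups, $r\doteq\|\pi\|$ equals $a^ib^j$ times a positive smooth function. Here $j\ge1$, while $i\ge1$ at a corner and $i=0$ elsewhere. The functions $\omega$ and $|\det D\pi|$ have the same form with nonnegative exponents.

It follows that $g\doteq(Xr)/r$ is smooth on $S$. Moreover, in the time $s$ defined by $ds=\omega\,dt$, the lift $\zeta$ of an $N$-path satisfies
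$$\zeta'=X(\zeta)+O(r^{N-N_0}),\qquad(\log r)'=g(\zeta)+O(r^{N-N_0}),\tag{9}$$
with $N_0$ independent of $N$. We take $N>N_0$ and will increase it finitely many times. This only shrinks the set of paths, so estimates already obtained keep their constants.

We record two consequences of (9). A nominal path runs for infinite $s$-time, since $r\to0$ and $(\log r)'$ is bounded. Also, near a zero $P\in E$ of $X$,
$$\|\zeta'\|\le C\operatorname{dist}(\zeta,P),\tag{10}$$
so a path that comes very close to $P$ stays near $P$ for a very long $s$-time.

If $g(P)>0$, nominal paths starting near $P$ would therefore multiply $r$ by arbitrarily large factors, contrary to (3). Hence $g\le0$ at all zeros.

At a zero, $DX$ is triangular with diagonal entries $\lambda_a,\lambda_b$, not both zero, and $g=i\lambda_a+j\lambda_b$. Each component of the zero set is thus of one of three types:

- (I) a point or an arc on which $g<0$;
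- (II) a corner with $g=0$, which is necessarily a hyperbolic saddle;
- (III) an isolated zero, not a corner, with $\lambda_b=0$ and $\lambda_a\neq0$.

*Step 3: Local estimates.* If all of $E$ consists of zeros, then $r$ decreases by (9) and the Claim holds. Otherwise, place short segments transversal to $E$, called *gates*, at regular points close to each component and on both sides of it. If there are no zeros, take any two gates.

For small $r_1$, the gates cut the collar $\{0<r<r_1\}$ into cyclically ordered *cells*, and paths cross each gate only in the direction of $X$. We show that $\log r$ increases by at most $C$ during any time interval spent in one cell.

A cell without zeros is left in bounded $s$-time, so there $\log r$ changes by $O(1)$. In a cell of type I, $(\log r)'\le-c$.

In a cell of type II we have $r\le Cab$, so (9) gives
$$a'=a\big(\lambda_a+O(a+b)\big),\qquad b'=b\big(\lambda_b+O(a+b)\big).$$
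One coordinate grows exponentially and the other decays exponentially, whence $\int(a+b)\,ds\le C$. Since $|(\log r)'|\le C(a+b)$, the change of $\log r$ is $O(1)$. The growing coordinate is initially at least $cr$, so the cell is left within $s$-time $C\log(1/r)$.

In a cell of type III, choose the smooth coordinate $a$ so that $\{a=0\}$ has the Taylor series of the center manifold of $X$. By non-flatness there are $k\ge1$ and $\beta\ne0$ such that, for $N\ge N_0+k+2$,
$$a'=a\big(\lambda_a+O(|a|+b)\big)+O(b^{k+1}),\qquad(\log b)'=\beta b^k+O(|a|+b^{k+1}).$$
The first equation gives $\operatorname{sign}(\lambda_a)\,|a|'\ge c|a|-Cb^{k+1}$, hence $\int|a|\,ds\le C+C\int b^{k+1}ds$. The increment of $\log b$ is therefore
$$\beta\int b^k\big(1+O(b)\big)\,ds+O(1).\tag{11}$$
It remains to show that $\beta<0$.

Consider the nominal paths starting on a segment $\{b=b_1\}$ that joins the two gates. For small $b_1$ they remain in the collar, by (3). If $\lambda_a<0$, both gates point inward and none of these paths leaves the cell. If $\lambda_a>0$, both gates point outward. The starting points that leave through either gate then form two disjoint, nonempty, relatively open sets, which cannot cover the segment.

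In both cases some nominal path stays in the cell forever. Along it $b\to0$, and (11) forces $\beta<0$.

*Step 4: Proof of the Claim.* If the gates do not all point the same way around $E$, a path visits each cell at most once. Step 3 then gives the Claim, and also shows that a path with small initial radius never leaves the collar.

Suppose that all gates point the same way. Then type III does not occur. Fix a gate $\Sigma$, parametrized by $r$, and call *turn* the part of a path between consecutive crossings of $\Sigma$. By Step 3, $r$ grows at most by a constant factor on any part of a path that does not cross $\Sigma$. It is thus enough to bound the radii of all crossings by a constant times the radius of the first.

Assume first that there is a component of type I, and let $P$ be one of its points. Every turn crosses the segment $\{a=0\}$ issuing from $P$, or $\{a=b\}$ if $P$ is a corner. The distance from the crossing point to $P$ tends to zero with $r$. By (10), the $s$-time spent in this cell tends to infinity. Since $(\log r)'\le-c$ there, every turn of small radius decreases $r$, and the Claim follows.

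In the remaining case all zeros, if any, are of type II. A turn starting at radius $\rho$ has $c\rho\le r\le C\rho$ and lasts at most $C\log(1/\rho)$ in $s$-time. In particular, the orbits of $X$ define an increasing return map $\Pi$ on $\Sigma$.

By (9) and Gronwall's inequality, during a turn an $N$-path stays within $\rho^{N-C}$ of the orbit of $X$ with the same starting point, where $C$ does not depend on $N$. Since $\Sigma$ is transversal, we can now fix $N$ so that, for small $\rho$, the radius $\rho^+$ of the next crossing of any $N$-path satisfies
$$|\rho^+-\Pi(\rho)|\le\rho^{p+2}.\tag{12}$$

Follow the nominal path from the point of $\Sigma$ with radius $\rho$. Each turn takes at least $c$ units of the original time, because $\omega$ is bounded. By (3), the crossing radius falls to $\rho/2$ or below within $C\rho^{-p}$ turns. Hence some turn starts at a radius $\rho_*\in(\rho/2,2M\rho]$ and lowers it by at least $c\rho^{p+1}$.

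Apply (12) to this turn and to an arbitrary one, and use the monotonicity of $\Pi$. Every $N$-path crossing $\Sigma$ at a radius not exceeding $\rho_*$ has its next crossing at a radius at most
$$\rho_*-c\rho^{p+1}+2\rho_*^{p+2}<\rho_*,$$
provided that $\rho$ is small. Choosing $\rho$ equal to twice the radius of the first crossing proves the Claim.

*Step 5: Return to $\mathbb R^n$.* Let $\nu=\delta^{N+1}$ and $c_*=1/(4C_*)$. Consider a $\nu$-solution starting in $\mathcal B_{c_*\delta}$, up to its first exit from $\mathcal B_\delta$, and put $\xi=y-h_N(z)$. Invariance of the center manifold gives
$$\dot\xi=A_s\xi+O(\delta\|\xi\|+\nu),\qquad\dot z=G_N(z)+O(\|\xi\|+\nu).$$
Thus $\|\xi\|\le C\nu$ after a time $T_1=C\log(1/\delta)$. On $[0,T_1]$, (6) gives $\frac{d}{dt}\|x\|\le C\delta\|x\|+\nu$, so $\|x\|<2c_*\delta$ there for small $\delta$.

After $T_1$, the curve $z$ is an $N$-path on every interval on which $\|z\|\ge2c_*\delta$. The Claim yields $\|z\|\le\delta/2$, while $\|y\|\le C\delta^2+C\nu$. No exit occurs, and (7) holds. Hence $\delta^{N+2}$ is a safety margin. ∎

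**Remark 1.** Analyticity was used only to obtain (8). Theorem 2 therefore also holds for $C^\infty$ loops with $\|F(x)\|\ge c\|x\|^\ell$ near the origin, for some $\ell$.

## IV. Sampling Rates Necessary for Safety Control

Let $q\in\{1,2\}$, let $p>q$ be even, and set $K=2(96\cdot4^p)^p$. Let $\eta>0$ be a small parameter. For $z\in\mathbb R^2$ write $r=\|z\|$ and $Jz=(-z_2,z_1)$. The plant $\mathcal P_{p,q}$ contains the equations
$$\dot z=r^pJz+\eta(Kv^p-r^p)z,\qquad\dot\sigma=u+z_2.\tag{13}$$
For $q=1$ it has two further scalar states $w,y$, with $v=y$ and
$$\dot w=(z_1-y-\chi)w+\sigma^2,\qquad\dot y=w^2-\chi y,\qquad\chi=r^p+y^p+w^p.\tag{14}$$
For $q=2$ it has one further scalar state $w$, with $v=w$, $\chi=0$ and
$$\dot w=(z_1^2-z_2^2-w^2)w+\sigma^4.\tag{15}$$
Both plants are polynomial. The linear feedback $\kappa(x)=-\sigma-z_2$ gives $\dot\sigma=-\sigma$. The resulting loop satisfies (4), with $m=4$ for $q=1$ and $m=3$ for $q=2$.

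With $z=r(\cos\varphi,\sin\varphi)$ and $Y=v/r$, both plants satisfy
$$\dot\varphi=r^p,\qquad\frac{d\log r}{d\varphi}=\eta(KY^p-1),\qquad\dot w=\big[r^q(\cos q\varphi-Y^q)-\chi\big]w+\sigma^{2q}.\tag{16}$$

The idea of the construction can be read from (16). The slow rotation of $z$ alternately attenuates and amplifies $w$, by factors exponential in $r^{q-p}$. Under continuous feedback these effects nearly cancel. A held input cannot keep $\sigma$ at zero, and the residue of $\sigma$ is amplified without having first been attenuated. Unless this residue is exponentially small, it raises $Y$ enough to make $r$ grow.

Let $\mathcal O$ be the open cone defined by $z\ne0$, $w>0$ and, for $q=1$, $y>0$. It meets every neighborhood of the origin and is forward invariant under every input.

### A. Unperturbed Systems

**Theorem 3.** Let $q\in\{1,2\}$, let $p>q$ be even, and let $\eta>0$ be sufficiently small. Then $\mathcal P_{p,q}$, with $d=0$, has the following properties.

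1. The loop closed by $\kappa$ satisfies Assumption 1 with exponent $p$.
2. There is $c>0$ such that, for all small $\delta$, every digital input that makes a solution starting in $\mathcal O$ safe with respect to $\mathcal B_\delta$ satisfies
$$\mathcal R(u)\ge\exp(c\,\delta^{q-p}).$$

*Proof:* Let $\Lambda\ge1$ be a constant depending only on $p$, to be fixed in Step 2. We require
$$\eta K5^p\Lambda\le\log2.\tag{17}$$
In particular $\eta K\le1/8$ and $4\pi\eta\le\log2$. Steps 1–3 prove the first property, and Steps 4–6 the second.

*Step 1: An invariant cone in $\{\sigma=0\}$.* Let $\bar x$ denote the state without $\sigma$. Put $R=((z_1-y)^2+w^2)^{1/2}$ if $q=1$, and $R=|w|$ if $q=2$. Then $\|\bar x\|$ is comparable with $\max\{R,4r\}$.

For $q=1$, direct computation gives
$$R\dot R=-\chi R^2+(z_1-y)(\dot z_1+\chi z_1).$$
Also $|\dot r|\le\chi r/8$ and $|\dot z_1|\le2\chi r$. Hence $\dot R\le-\chi(R-3r)\le-\chi R/4$ when $R\ge4r$.

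For $q=2$ and $4r\le R\le1$, we have $|\dot r|\le w^2r/8$ and $\dot R\le-w^2R/4$.

In both cases, near the origin, the cone $\mathcal C=\{R\le4r\}$ is forward invariant, and outside it
$$\dot R\le-cR^{p+1}.\tag{18}$$
In $\mathcal C$ we have $|Y|\le5$ and $\chi\le Cr^p$.

*Step 2: Decay in the cone.* Consider a nonzero solution in $\mathcal C$ and a $\varphi$-interval $I$ of length $\Lambda$, with initial radius $\rho$. By (16) and (17), the total variation of $\log r$ on $I$ is at most $\log2$. We show that
$$\int_IY^p\,d\varphi\le C_0,\tag{19}$$
where $C_0$ depends only on $p$, provided that $\rho$ is small in terms of $\Lambda$. Since $|Y|\le5$, it is enough to bound $\int_I|Y|^q\,d\varphi$. In the proof of (19), all constants depend only on $p$.

Let $I'$ be the smallest closed interval, possibly empty, containing the points of $I$ at which $|w|\ge\rho^{p+1}$. If it is nonempty, $w$ never vanishes and $\log|w|=O(\log(1/\rho))$ at its endpoints. Put $\varpi=(\rho/r)^{p-q}\in[2^{-p},2^p]$. Integrating $d\log|w|/d\varphi$ over $I'$ and multiplying by $\rho^{p-q}$ gives
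$$\int_{I'}\varpi Y^q\,d\varphi=\int_{I'}\varpi\cos q\varphi\,d\varphi+O\Big(\rho^{p-q}\big(\Lambda+\log\tfrac1\rho\big)\Big).$$
The total variation of $\varpi$ is at most $p2^p\log2$, so integration by parts bounds the integral on the right. Thus
$$\int_{I'}\varpi Y^q\,d\varphi\le C.\tag{20}$$
For $q=2$ this proves (19), since $|Y|\le2\rho^p$ on $I\setminus I'$.

For $q=1$ we use
$$\frac{dy}{d\varphi}=w^2r^{-p}-\chi r^{-p}y,\qquad\chi r^{-p}\ge1.$$
The negative part of $y$ decays at least like $e^{-\varphi}$, so the negative part of $Y$ has integral at most $C$ over $I$. Then (20) bounds $\int_{I'}|Y|\,d\varphi$. The set $I\setminus I'$ has at most two components. On one with left endpoint $\varphi_0$,
$$|y|\le10\rho\,e^{-(\varphi-\varphi_0)}+2^p\rho^{p+2}.$$
This proves (19) for $q=1$.

Now fix $\Lambda=KC_0+1$. By (16) and (19), $\log r$ decreases by at least $\eta$ over $I$. Hence $r^{-p}$ increases by at least $c\rho^{-p}$, in a time at most $2^p\Lambda\rho^{-p}$ during which $r\le2\rho$. Concatenating such intervals, and using (18) before entry into $\mathcal C$, we obtain
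$$\|\bar x(t)\|^{-p}\ge c\big(\|\bar x(0)\|^{-p}+t\big).$$
This is (3) on $\{\sigma=0\}$.

*Step 3: Nonzero $\sigma(0)$.* In closed loop, $\dot{\bar x}=\Gamma(\bar x)+\psi(t)$, where $D\Gamma(0)=0$ and $\|\psi(t)\|\le\sigma(0)^2e^{-2t}$. Modify $\Gamma$ outside a small ball so that it is globally 1-Lipschitz, and let $\bar x$ solve the modified equation. The equation
$$D(t)=-\int_t^\infty\big[\Gamma(\bar x)-\Gamma(\bar x-D)+\psi\big](t')\,dt'$$
defines a contraction of ratio $1/2$ in the norm $\sup_{t\ge0}e^{2t}\|D(t)\|$. Its solution satisfies $\|D(t)\|\le\sigma(0)^2e^{-2t}$, and $\bar x-D$ solves the equation with $\psi=0$.

For small $x(0)$, Step 2 keeps $\bar x-D$, and therefore $\bar x$, in the ball where $\Gamma$ is unmodified. It also gives
$$\|x(t)\|\le C\big(\|x(0)\|^{-p}+t\big)^{-1/p}+2\|x(0)\|e^{-t},$$
which implies (3).

*Step 4: Loud and quiet turns.* Consider now a safe solution starting in $\mathcal O$, under any input. Since $\dot r\ge-\eta r^{p+1}$, we have $r^p\ge(r(0)^{-p}+p\eta t)^{-1}$, and so $\varphi\to\infty$.

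A *turn* is a time interval on which $\varphi$ runs from one multiple of $2\pi$ to the next. Call it *loud* if $K\int Y^p\,d\varphi\ge4\pi$ over the turn, and *quiet* otherwise. Let $\rho$ be its initial radius. By (16):

- $r\ge\rho/2$ throughout every turn;
- a loud turn multiplies $r$ by at least $e^{2\pi\eta}$;
- $r\le2\rho$ throughout a quiet turn.

Consider a quiet turn, and measure $\varphi$ from its start. By Hölder's inequality and the choice of $K$,
$$\int_0^{2\pi}Y^q\,d\varphi\le2\pi(2/K)^{q/p}\le4^{-p}\pi/48.$$
Since $\cos q\varphi\ge1/2$ on $[0,\pi/6]$, for every $\varphi_0\in[0,\pi/12]$ we get
$$\int_{\varphi_0}^{\pi/6}r^{q-p}(\cos q\varphi-Y^q)\,d\varphi\ge\rho^{q-p}\Big(\frac{2^{-p}\pi}{24}-\frac{2^{-p}\pi}{48}\Big)\doteq c_1\rho^{q-p}.\tag{21}$$

Moreover, $\int\chi\,dt\le C$ over the turn. This is trivial for $q=2$. For $q=1$ we have $\int r^p\,dt=2\pi$ and $\int y^p\,dt\le2\pi$. The equation for $y$ gives
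$$\int w^p\,dt\le\int w^2\,dt\le\delta+\delta\int\chi\,dt,$$
so that $\int\chi\,dt\le(4\pi+\delta)/(1-\delta)$.

Let $W$ be the first unit of time of the turn. For small $\delta$, $\varphi\le\pi/12$ on $W$. Apply variation of constants to the last equation of (16). Since $w\ge0$ at $\varphi=0$ and $w<1$ at $\varphi=\pi/6$, (21) yields
$$\int_W\sigma^{2q}\,dt\le C\exp(-c_1\rho^{q-p}).\tag{22}$$

*Step 5: A quiet turn needs many updates.* On $W$ we have $z_2\ge0$, and so
$$\dot z_2\ge r^{p+1}(\cos\varphi-\eta)\ge\tfrac12(\rho/2)^{p+1}\doteq\alpha.$$
Suppose that a digital input has $k$ jumps in the interior of $W$. Then it is constant on an open subinterval of length $l=1/(k+1)$, on which $\ddot\sigma=\dot z_2\ge\alpha$. For $t$ in the first third of this subinterval,
$$\sigma(t)-2\sigma(t+l/3)+\sigma(t+2l/3)\ge\alpha l^2/9.$$
Integration gives $\int_W|\sigma|\,dt\ge\alpha l^3/54$. By Jensen's inequality and (22),
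$$(\alpha/54)^{2q}(k+1)^{-6q}\le C\exp(-c_1\rho^{q-p}).$$
Put $c_2=c_1/13$. Since $6q\le12$ and $\rho<\delta$, for small $\delta$ we conclude that
$$k\ge\rho^{-p}\exp(c_2\delta^{q-p}).\tag{23}$$

*Step 6: Averaging over turns.* Let $T_j$ be the duration of the $j$-th turn, $\Psi_j$ the value of $r^{-p}$ at its start, and $k_j$ the number of jumps inside its first unit of time. Every turn satisfies $T_j\le2^{p+1}\pi\Psi_j$ and $\Psi_{j+1}\le2^p\Psi_j$.

For a loud turn, $\Psi_{j+1}\le e^{-2\pi p\eta}\Psi_j$, so $T_j\le C_1(\Psi_j-\Psi_{j+1})$ for a constant $C_1$. For a quiet turn, (23) bounds $\Psi_j$ by $k_j\exp(-c_2\delta^{q-p})$. In both cases,
$$T_j+C_1(\Psi_{j+1}-\Psi_j)\le Ck_j\exp(-c_2\delta^{q-p}).$$
Let the first turn start at time $t_*$. Summing over the turns that start by time $t\ge t_*$ gives
$$t-t_*\le C_1\Psi_1+C\,\mathcal N(t+1)\exp(-c_2\delta^{q-p}).$$
Dividing by $t$ and letting $t\to\infty$ proves the second property, with $c=c_2/2$. ∎

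**Remark 2.** Theorems 1 and 3 match up to the constant in the exponent. Under Assumption 1 with even $p$, the worst-case cost of safety is $\exp(\Theta(\delta^{1-p}))$ updates per unit time. For even $p\ge4$ and loops without quadratic terms, it is $\exp(\Theta(\delta^{2-p}))$.

**Remark 3.** The loop of $\mathcal P_{4,2}$ has $m=3$. By Theorem 2, three is therefore the least number of critical eigenvalues for which an analytic loop satisfying Assumption 1 can require a superpolynomial update rate.

### B. Perturbed Systems

The same plants show that the perturbation bound in Theorem 1 also has the right order, even if the input may vary continuously.

**Theorem 4.** Let $\mathcal P_{p,q}$ be as in Theorem 3. There is $c>0$ such that, for all small $\delta$, the following holds. If a constant $\nu\ge\exp(-c\delta^{q-p})$ is added to $\dot w$, then no locally integrable input makes a solution starting in $\mathcal O$ safe with respect to $\mathcal B_\delta$.

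*Proof:* The cone $\mathcal O$ remains invariant. Step 4 of the preceding proof applies to any safe solution, with $\sigma^{2q}+\nu$ in place of $\sigma^{2q}$. By (22), a quiet turn requires $\nu\le C\exp(-c_1\delta^{q-p})$, which fails for $c=c_1/2$ and small $\delta$. Hence all turns are loud and $r$ is unbounded, a contradiction. ∎

**Remark 4.** Take any locally Lipschitz feedback for $\mathcal P_{p,q}$, and suppose that a $C^1$ function $V$ satisfies, near the origin,
$$\alpha_1(\|x\|)\le V\le\alpha_2(\|x\|),\qquad\dot V\le-\alpha_3(\|x\|),\qquad\|\nabla V\|\le\alpha_4(\|x\|),$$
with $\alpha_i$ of class $\mathcal K$. The safety conditions of [1] rest on the quantity
$$\nu_V(\delta)=\frac{\alpha_3(\alpha_2^{-1}(\alpha_1(\delta)))}{\alpha_4(\delta)}.$$
A constant perturbation of norm less than $\nu_V(\delta)$ leaves invariant a sublevel set of $V$ that is a neighborhood of the origin contained in $\mathcal B_\delta$. Theorem 4 thus forces $\nu_V(\delta)\le\exp(-c\delta^{q-p})$ for small $\delta$. In particular, the four functions $\alpha_i$ cannot all be constant multiples of powers, although the plant is polynomial and can be made rationally stable.

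## V. An Example of Application to a Cubic System

For $p=2$ and $q=1$, the plant of Section IV has five states and degree three:
$$\begin{aligned}
\dot z&=\|z\|^2Jz+\eta(Ky^2-\|z\|^2)z,\\
\dot w&=(z_1-y-\|z\|^2-y^2-w^2)w+\sigma^2,\\
\dot y&=w^2-(\|z\|^2+y^2+w^2)y,\\
\dot\sigma&=u+z_2.
\end{aligned}$$
Under $u=-\sigma-z_2$, its small solutions obey the same decay estimate, up to a constant, as those of $\dot x=-x^3$. By Theorem 1, a constant sampling time $e^{-C/\delta}$ gives safety from $\mathcal B_{c_0\delta}$. By Theorem 3, no digital controller is safe from a state in $\mathcal O$ with an update rate below $e^{c/\delta}$, even without delays or perturbations.

Applying Theorem 3 to the tail of a solution shows more. Any digital input that drives a state in $\mathcal O$ to the origin has an infinite update rate. For this plant, the passage from asymptotic stability to safety made in [1] is thus unavoidable.

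Now delete the term $\sigma^2$ from $\dot w$. The states $(z,w,y)$ then decay on their own, by Steps 1 and 2 of the proof of Theorem 3. The same feedback, sampled with period 1 and no delay, gives
$$\sigma(k+1)=\int_k^{k+1}\big(z_2(t)-z_2(k)\big)\,dt,$$
so the sampled loop is locally asymptotically stable.

The two continuous time loops have the same linearization, the same dynamics on the center manifold $\{\sigma=0\}$, and the same decay exponent. One is stabilized by a single sample per unit time. The other needs $e^{c/\delta}$ samples per unit time merely to remain in $\mathcal B_\delta$.

## VI. Conclusions

For smooth loops with linearly bounded overshoot and decay $t^{-1/p}$, $p$ even, the worst-case update rate needed for safety in $\mathcal B_\delta$ is $\exp(\Theta(\delta^{1-p}))$. Constant sampling achieves this order, and there are polynomial plants on which no digital controller improves it. For analytic loops in this class with at most two critical eigenvalues, a polynomial rate suffices. Three critical eigenvalues can force an exponential rate when $p\ge4$.

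The bounds are asymptotic, and their constants have not been optimized. The exact exponent for three critical eigenvalues in the presence of quadratic terms is not settled here. For even $p\ge4$ the worst case lies between $\exp(c\delta^{2-p})$ and $\exp(C\delta^{1-p})$, and for $p=2$ we do not know whether it is superpolynomial.
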